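# Monomial decay or noise floor: almost sure convergence rates of stochastic gradient descent for analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates of stochastic gradient descent under Łojasiewicz conditions are usually upper bounds. We ask which rates a single trajectory can have. Let the objective be real analytic, let the step size be of order $n^{-\gamma}$ with $\frac12<\gamma<1$, and let the martingale noise have conditional variance $O(n^{2\sigma})$ with $\sigma<\gamma-\frac12$. Almost every bounded trajectory behaves in one of two ways. Either its error is $O(n^{1-2\gamma+2\sigma}\log^{1+\varepsilon}n)$, or its error and its distance to the limit are asymptotically those of the gradient flow of a monomial $ax^l$. The pair $(l,a)$ belongs to a finite set determined by the objective at the limit point. For isotropic Gaussian noise, power-law schedules and $\sigma>-\frac12$, the same alternative holds with the lower floor $n^{2\sigma-\gamma}\log n$. A trajectory on this floor has exactly this order in the limsup sense, except possibly at one critical relation between $\gamma$, $\sigma$ and the order of vanishing at the limit. Consequently, for every analytic gradient dominated function with a unique minimizer and Łojasiewicz exponent $\beta$, the best almost sure exponent for bounded trajectories under this noise is the smaller of $\gamma-2\sigma$ and $\frac{1-\gamma}{2\beta-1}$, whenever these differ.

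## 1 Introduction

Stochastic gradient descent (SGD) goes back to Robbins and Monro [2]. For nonconvex objectives, its rate is commonly derived from the Łojasiewicz inequality, which every analytic function satisfies locally [20]. Węgrzyn [1] considered steps $\gamma_n=\Theta(n^{-\gamma})$ and noise of variance $O(n^{2\sigma})$, where $\gamma-1<\sigma<\gamma-\frac12$. Under gradient domination with exponent $\beta$, and for iterates confined to a compact set, he proved that almost surely
$$f(X_n)-f^*=o(n^{-s})\quad\text{for all}\quad s<\min\Big\{2\gamma-1-2\sigma,\ \frac{1-\gamma}{2\beta-1}\Big\}.\tag{1.1}$$
His simulations converged faster, and he asked whether the bound is sharp.

A bound can be sharp for a class of problems without describing a given member of that class. In this paper, we fix an arbitrary analytic function and classify the rates of its bounded SGD trajectories. Critical points may be degenerate and need not be isolated or minimizing.

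Above the noise floor, only finitely many asymptotic laws are possible at each limit point, leading constants included. For isotropic Gaussian noise we also determine the order of the floor. For this noise the first exponent in (1.1) improves to $\gamma-2\sigma$. When the second exponent is smaller than that, it is attained with positive probability at every strict local minimum with Łojasiewicz exponent $\beta$.

## 2 Literature review and classification of our contribution

Upper bounds under gradient domination were obtained by Liu and Yuan [3], Weissmann et al. [4] and Fatkhullin et al. [5]. Tadić [6], Dereich and Kassing [7], and Qiu, Ma and Milzarek [8] use local Łojasiewicz inequalities. Recent lower bounds [9, 10] concern the worst case over a class of problems.

Finer asymptotics are known at nondegenerate minima, where Pelletier [11] proved a law of the iterated logarithm, and under the local Polyak–Łojasiewicz condition [12]. Karatapanis [13] found a step-size threshold separating the effects of drift and noise at degenerate critical points in dimension one.

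The closest results are deterministic. Kurdyka, Mostowski and Parusiński [14] proved that $(f-f(z))/|x-z|^l$ converges along an analytic gradient flow tending to $z$, with finitely many possible exponents and limits. Choi and Hung [15] obtained the corresponding rates in time, also for perturbed flows. Our Theorem 4.11 is a stochastic counterpart, and its proof still views SGD as a perturbed flow.

That view is not enough for Theorem 4.12. Close to the Gaussian floor, fluctuations across a narrow valley can produce gradients much larger than the slope along it. We replace $|\nabla f|$ by the slope measured along vector fields of bounded divergence, which we construct by resolution of singularities. For this slope we prove an energy dissipation inequality in the form of De Giorgi [16], with asymptotically exact constants. Its proof uses the Witten Laplacian, the exponential weights of Davies [17], and a functional familiar from Jarzynski's identity [18].

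*Table 1: Comparison of known and new results.*

| Article | Objective | Noise | Conclusion |
|---|---|---|---|
| Węgrzyn [1] | gradient dominated | variance $O(n^{2\sigma})$ | upper bound (1.1) |
| Tadić [6], Qiu et al. [8] | locally Łojasiewicz | includes martingale noise | upper bounds |
| Pelletier [11] | nondegenerate minimum | convergent covariance | exact order |
| [14], [15] | analytic | none | finitely many laws |
| Theorem 4.11 | analytic | variance $O(n^{2\sigma})$ | finitely many laws, or the floor $n^{1-2\gamma+2\sigma}\log^{1+\varepsilon}n$ |
| Theorem 4.12 | analytic | isotropic Gaussian | finitely many laws, or the floor $n^{2\sigma-\gamma}\log n$, attained outside a critical case |

## 3 Mathematical background

We write $A\lesssim B$ for $A=O(B)$, $A\asymp B$ for $A=\Theta(B)$, and $A\sim B$ for $A/B\to1$. Constants $c,C>0$ may change from line to line.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is real analytic and not constant.

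**Definition 3.1.** The function $f$ is *gradient dominated* if $f^*=\inf f$ is finite and $|\nabla f|\ge c(f-f^*)^\beta$ on $\mathbb R^d$ for some $\beta\in[\frac12,1]$. The *Łojasiewicz exponent* at a critical point $z$ is the smallest $\beta$ such that $|\nabla f|\gtrsim|f-f(z)|^\beta$ near $z$. The *order* $m(z)$ is the degree of the first nonzero term in the Taylor series of $f-f(z)$ at $z$.

### 3.1 Stochastic gradient descent

On a filtered probability space, consider the adapted process
$$X_n=X_{n-1}+\gamma_n\big(-\nabla f(X_{n-1})+D_n\big).$$
Put $t_n=\gamma_1+\dots+\gamma_n$ and $\mathcal B=\{\sup_n|X_n|<\infty\}$.

**Assumption 2.** We have $\gamma_n\asymp n^{-\gamma}$ and $\sigma_n\asymp n^\sigma$, where $\frac12<\gamma<1$ and $\sigma<\gamma-\frac12$. Moreover,
$$\mathbb E[D_n\mid\mathcal F_{n-1}]=0,\qquad \mathbb E[|D_n|^2\mid\mathcal F_{n-1}]\le C\sigma_n^2.$$

**Assumption 3.** We have $\gamma_n=c_1n^{-\gamma}$ and $\sigma_n=c_2n^\sigma$, where $c_1,c_2>0$, $\frac12<\gamma<1$ and $-\frac12<\sigma<\gamma-\frac12$. The vector $D_n$ has law $\mathcal N(0,\sigma_n^2I)$ and is independent of $\mathcal F_{n-1}$.

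Both parameter ranges contain that of [1]. Note that $t_n\asymp n^{1-\gamma}$.

**Definition 3.2.** Let $l>2$ and $a>0$. A trajectory converging to $z$ is *of type $(l,a)$* if
$$|X_n-z|\sim\big(l(l-2)a\,t_n\big)^{-\frac1{l-2}},\qquad f(X_n)-f(z)\sim a\big(l(l-2)a\,t_n\big)^{-\frac l{l-2}}.$$
For a path in continuous time, replace $t_n$ by $t$.

These are the asymptotics of the gradient flow of $ax^l$ on $(0,\infty)$.

## 4 Main result

### 4.1 Auxiliary results

Besides standard stochastic calculus, we use the following published results.

**Lemma 4.1** ([19]). Let $U_n,V_n\ge0$ be adapted and let $b_n\ge0$ be summable constants. If $\mathbb E[U_{n+1}\mid\mathcal F_n]\le U_n-V_n+b_n$, then almost surely $U_n$ converges and $\sum V_n<\infty$.

**Lemma 4.2** ([20]). If $g$ is analytic near $0$, then $|\nabla g|\gtrsim|g-g(0)|^\beta$ near $0$ for some $\beta<1$. In particular, $g(0)$ is the only possible critical value near $0$.

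**Lemma 4.3** ([21]; see [22, Theorem 2.3]). Let $g\not\equiv0$ be analytic near $z$, with $g(z)=0$. There is a proper analytic map $\pi$ from an analytic manifold to a neighbourhood of $z$ which is an isomorphism over $\{g\ne0\}$ and has the following property. Each zero of $g\circ\pi$ is the origin of coordinates in which $g\circ\pi$ and $\det D\pi$ are monomials times nonvanishing analytic functions.

**Lemma 4.4** (see [23]). Let $z$ be a strict local minimum of an analytic function $f$. There is a rational $p\ge2$ such that $\min_{|x-z|=r}f(x)-f(z)\asymp r^p$ as $r\to0$. The Łojasiewicz exponent at $z$ is $1-1/p$.

### 4.2 Convergence lemmas

We begin with a substitute for the Euler vector field of a homogeneous function.

**Lemma 4.5.** Let Assumption 1 hold, let $f(z)=0$, and write $r=|x-z|$. There are a ball $B_z$ centred at $z$ of radius at most one, a finite set $\Lambda\subset\mathbb Q\cap[1,\infty)$, a finite set $\mathcal A\subset(0,\infty)$, a number $\delta\in(0,\frac12)$, and a smooth vector field $\xi$ on $B_z\cap\{f>0\}$ such that
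$$\xi\cdot\nabla f=f,\qquad|\operatorname{div}\xi|\le C,$$
and the following hold.

**(i)** We have $|\xi|\lesssim r\,\omega(r,f)\lesssim f^\delta$, where
$$\omega(r,h)=\max_{l\in\Lambda}\min\{h/r^l,\ r^l/h\}^\delta\le1.$$

**(ii)** Let $l\in\Lambda$ and let $I\subset(0,\infty)$ be a compact interval. If $f/r^l\in I$ and $r$ is small enough, then $|\xi|\le r(1/l+Cf^\delta)$. If also $I\cap\mathcal A=\emptyset$, then $|\xi|\le r(1/l-c)$ for some $c>0$ depending on $I$.

**Proof.** Apply Lemma 4.3 to $fr^2$. A factor of a monomial is a monomial times a unit. Hence, in coordinates centred at a point of $\pi^{-1}(z)$,
$$f=u^N\cdot\text{unit},\qquad x-z=u^Mv(u),\qquad v(0)\ne0.$$
The vector $v$ is analytic because each component of $x-z$ is $O(|u^M|)$. Since $|f|\lesssim r$, we have $M_i\le N_i$.

For $i\in\mathcal I=\{i:N_i>0\}$ put $\theta_i=M_i/N_i$. At least one of these ratios is positive. Cover the compact set $\pi^{-1}(z)$ by finitely many such charts, and let $\Lambda$ consist of the reciprocals of all their positive ratios. Recentring a chart creates no new ratios. We may therefore work in an arbitrarily small chart around each point of $\pi^{-1}(z)$, with $\Lambda$ fixed.

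Vector fields act as derivations below. The field $\zeta_i=N_i^{-1}u_i\partial_i$ satisfies
$$\zeta_i\log f=1+O(|u_i|),\qquad \pi_*\zeta_i=\theta_i(x-z)+O(r|u_i|).\tag{4.1}$$
Also, $\min_{\mathcal I}|u_i|\lesssim f^{1/|N|}$. We will average fields labelled by errors $\varepsilon_\alpha$, with weights proportional to $\varepsilon_\alpha^{-2}$. The averaged error is then $O(\min_\alpha\varepsilon_\alpha)$.

*Case 1: the ratios in the chart are not all equal.* Use the fields $\zeta_i$ with $\theta_i=0$, labelled by $|u_i|$, and the fields
$$\frac{\theta_j\zeta_i-\theta_i\zeta_j}{\theta_j-\theta_i}\qquad(\theta_i\ne\theta_j),$$
labelled by $(u_i^2+u_j^2)^{1/2}$. Average them and normalize the result $\zeta$ so that $\zeta\log f=1$. By (4.1), $|\pi_*\zeta|\lesssim r\min\varepsilon_\alpha$. In a small chart this gives $|\pi_*\zeta|\le r/(2\max\Lambda)$, which implies (ii).

To check (i), let $i$ minimize $|u_i|$ over $\mathcal I$. If $\theta_i=0$, then $\min\varepsilon_\alpha\lesssim f^{1/|N|}$. This is $O(\omega)$ for small $\delta$, since $f\lesssim r\le1$. Otherwise put $l=1/\theta_i$, and let $j$ minimize $|u_j|$ among the indices with $\theta_j\ne\theta_i$. Only such indices occur in the monomial part of $f/r^l$. Thus $\min\{f/r^l,r^l/f\}\gtrsim|u_j|^C$. Since $|u_i|\le|u_j|$, we again get $\min\varepsilon_\alpha\lesssim\omega$.

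*Case 2: all ratios equal $\theta=1/l$.* Average the $\zeta_i$, labelled by $|u_i|$, and normalize. This gives a field $\zeta^0$ with
$$\zeta^0\log f=1,\qquad\pi_*\zeta^0=\theta(x-z)+O(rf^\delta).$$
The function $\psi=\log(|f|/r^l)$ extends analytically to the chart. Write $\tilde\partial_k=u_k\partial_k$ for $k\in\mathcal I$, and $\tilde\partial_k=\partial_k$ otherwise. Put
$$G=\sum_k(\tilde\partial_k\psi)^2,\qquad \eta=\sum_k(\tilde\partial_k\psi)\tilde\partial_k,\qquad \eta'=\eta-(\eta\log f)\zeta^0.$$
Then $\eta'\log f=0$, $\eta'\log r=-\theta G+O(f^\delta)$, and $|\pi_*\eta'|\lesssim r\sqrt G$. For a small fixed $\varepsilon>0$, the field $\zeta=\zeta^0+\varepsilon\eta'$ therefore satisfies
$$\zeta\log f=1,\qquad|\pi_*\zeta|^2\le\theta^2r^2(1-\varepsilon G+Cf^\delta).$$

A zero of $G$ is a critical point of $\psi$ restricted to a coordinate subspace. By Lemma 4.2, on a small closed chart $G=0$ implies $\psi=\psi(0)$. Thus (ii) holds for this $l$, provided $e^{\psi(0)}\in\mathcal A$. For other exponents it is vacuous when $r$ is small. The first bound in (i) holds because $\omega\asymp1$.

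*Gluing.* In both cases the coefficients of $\zeta$ in the frame $(\tilde\partial_k)$ are bounded, and so are their $\tilde\partial$-derivatives. The monomial in $\det D\pi$ involves only indices in $\mathcal I$, since $\pi$ is an isomorphism where $f\ne0$. Hence the divergence of $\zeta$ with respect to $|\det D\pi|\,du$ is bounded.

Choose finitely many of these charts covering $\pi^{-1}(z)$. By properness, they cover the preimage of a ball. Glue the fields by a smooth partition of unity and push forward. The divergence stays bounded, and convex combinations preserve the other properties. Finally, $r\omega\lesssim f^\delta$ once $\delta\max\Lambda\le1$. ∎

For any $z$, apply the lemma to $f-f(z)$ and define the finite set
$$\mathcal S(z)=\{(l,a)\in\Lambda\times\mathcal A:\ l>2\}.$$
It does not depend on the steps or on the noise.

A *shell* centred at $z$ is a set
$$\Sigma=\{x:\ r_1<|x-z|<r_2,\ h<f(x)<h'\},$$
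where $r_1$ may be negative. A path lies in $\Sigma$ *with margin $\varepsilon$* if it satisfies all four inequalities with at least $\varepsilon$ to spare.

**Definition 4.6.** Let $\varphi(t)=t^{-\rho}(\log t)^q$ with $\rho,q>0$. Let $y$ be a bounded continuous path along which $f$ converges. Subtract the limit from $f$, and put
$$F(t)=f(y(t)),\qquad E(s,t)=F(s)-F(t)+C_1\varphi(s).$$
The path is *dissipative with floor $\varphi$* if the following hold for some $C_1$.

**(E1)** For all large $s$ and all $t\ge s$,
$$|y(t)-y(s)|^2\le C_1(t-s+1)E(s,t).$$

**(E2)** For each accumulation point $z$ there is $C_2$ with the following property for all large $s$ and all $t\ge s$. Suppose that $y([s,t])$ lies with margin $\varphi(s)$ in a shell centred at $z$, with $r_2$ at most the radius of $B_z$ and $h\ge\varphi(s)$. If $|\xi|\le R$ on this shell, then
$$\frac{|y(t)-y(s)|^2}{2(t-s+1)}+\frac{(t-s-1)_+h^2}{2R^2}\le\Big(1+C_2\frac{\varphi(s)}h+C_2\min\Big\{1,\frac{t-s+1}s\Big\}\Big)E(s,t).$$

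**Lemma 4.7.** Under Assumption 1, let $y$ be dissipative with floor $\varphi$. Then either $F=O(\varphi)$, or $y$ converges to a point $z$ and is of type $(l,a)\in\mathcal S(z)$ with $\frac l{l-2}<\rho$. If $\rho>1$, then $y$ converges in both cases.

**Proof.** We always apply (E2) to the smallest admissible shell. By (E1), $F(t)\le F(s)+C_1\varphi(s)$ for $t\ge s$. Letting $t\to\infty$ gives $F\ge-C_1\varphi$.

Take $K\ge8(C_1+1)$ and set
$$H(t)=\max\Big\{K\varphi(t),\ \sup_{u\ge t}F(u)\Big\}.$$
For large $t$, this function is continuous and decreases to zero. Put $h_j=2^{-j}$, and let $\tau_j$ be the first time at which $H=h_j$. Define $\vartheta_j$ by $K\varphi(\vartheta_j)=h_{j+1}$, and put $\tau_j'=\max\{\tau_j,\vartheta_j\}$. Then
$$\tau_j'\le\tau_{j+1},\qquad\vartheta_j\asymp h_j^{-1/\rho}j^{q/\rho},\qquad E(s,t)\le2h_j\quad(t\ge s\ge\tau_j).$$
If $\tau_j'<\tau_{j+1}$, then on $[\tau_j',\tau_{j+1}]$ we have $\frac38h_j\le F\le h_j$ and $\varphi\le h_j/(2K)$. Thus $h\asymp h_j$ in (E2) on this interval. Observe also that $\tau_{j+1}\lesssim\vartheta_j$ for all $j$ implies $F=O(\varphi)$.

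*Step 1: convergence.* Cover the accumulation set by finitely many balls concentric with the $B_z$ and of half their radius. Take a common $\delta$.

During a time $Ah_j^{2\delta-1}$ after $\tau_j'$, with $A$ fixed, the path moves by $o(1)$, by (E1). It therefore stays in one $B_z$. Applying (E2) with $R\lesssim h_j^\delta$ shows that, for $A$ large, $\tau_{j+1}$ occurs within this time. Summing over $j$ gives
$$\tau_{j+1}\lesssim\vartheta_j+h_j^{2\delta-1}.$$
If $\rho\le1$, the first term dominates and $F=O(\varphi)$.

Assume from now on that $\rho>1$. The displacement on $[\tau_j,\tau_{j+1}]$ is $O((h_j\tau_{j+1})^{1/2})$, which is summable. Hence $y(t)$ converges to some $z$.

*Step 2: one level.* Put
$$r(t)=|y(t)-z|,\quad r_j=r(\tau_j),\quad\omega_j=\omega(r_j,h_j),\quad b_j=(h_j\vartheta_j)^{1/2}.$$
With $\theta_*=(\rho-1)/(2\rho)$, we have $b_j\asymp h_j^{\theta_*}j^{q/(2\rho)}$ and $b_{j+1}/b_j\to2^{-\theta_*}$. We claim that, after enlarging $K$,
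$$r(t)+b_j\asymp r_j+b_j\qquad(\tau_j\le t\le\tau_{j+1}),\tag{4.2}$$
$$\tau_{j+1}-\tau_j\lesssim(r_j+b_j)^2/h_j,\tag{4.3}$$
$$|r_{j+1}-r_j|\lesssim\omega_jr_j+b_j.\tag{4.4}$$

The interval $[\tau_j,\tau_j']$ has length at most $b_j^2/h_j$, and the displacement on it is $O(b_j)$. Split $[\tau_j',\tau_{j+1}]$ at the successive times when $r+b_j$ doubles or halves. On a complete piece $[s,t]$ we may take $R=C(r(s)+b_j)$. By the inequality between arithmetic and geometric means, the left side of (E2) is at least
$$|y(t)-y(s)|\frac hR-\frac{h^2}{R^2}\ge ch_j$$
for large $j$, because $h_j/b_j^2\to0$. Here $c$ does not depend on $K$. For $K$ large, $F$ therefore drops by a fixed fraction of $h_j$ on each complete piece. The number of pieces is bounded, which proves (4.2).

Applying (E2) to all of $[\tau_j',\tau_{j+1}]$ now gives (4.3). If $r_j/b_j$ exceeds a large constant, then $r\asymp r_j$ on this interval, and we may take $R\lesssim r_j\omega_j$. The interval then has length at most $1+Cr_j^2\omega_j^2/h_j$, and (E1) gives (4.4). Otherwise (4.4) follows from (4.2).

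*Step 3: the exponent.* If $r_j/b_j$ is bounded, then (4.3) gives $\tau_{j+1}\lesssim\vartheta_j$, so $F=O(\varphi)$. Suppose that it is unbounded.

We use a barrier argument. If a sequence has increments at least $-C$, and increases whenever it lies in $[A,A+C]$, then it cannot pass from above $A$ to below $A$.

The sequence $\log(1+r_j/b_j)$ has bounded increments by (4.2). While it lies in a fixed window $[A,A+C]$ with $A>0$, we have $\omega_j=o(1)$. Indeed, $b_j/h_j^{1/l}$ tends to $0$ or $\infty$ for every $l$. For large $A$, (4.4) then gives $r_{j+1}/r_j=1+O(e^{-A})+o(1)$, so the sequence increases in this window for large $j$. Every large $A$ is thus eventually a barrier, and $r_j/b_j\to\infty$.

For $l\in\Lambda$ put $P_j^l=\log(r_j/h_j^{1/l})$. Its increments are bounded. In a window $[A,A+C]$ we have $\omega_j\lesssim e^{-\delta|A|}+o(1)$. By (4.4), if $|A|$ and $j$ are large, the next increment is close to $(\log2)/l$. Every $A$ of large modulus is therefore eventually a barrier. It follows that $P_j^l$ is bounded or tends to $\pm\infty$.

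Suppose that no $P^l$ is bounded. Then $\omega_j\to0$, so $r_{j+1}/r_j\to1$ and $r_j=h_j^{o(1)}$. Consequently $\omega_j+b_j/r_j$ decays geometrically. By (4.4), $r_j$ has a positive limit, which contradicts $y(t)\to z$.

Hence $r_j\asymp h_j^{1/l}$ for some $l\in\Lambda$. Since $r_j/b_j\to\infty$, we have $1/l<\theta_*$, that is, $l>2$ and $l/(l-2)<\rho$. By (4.3), $\tau_j\lesssim h_j^{2/l-1}$. Conversely, $r_{j+i}\le r_j/2$ for a large fixed $i$, so (E1) gives $r_j^2\lesssim\tau_{j+i}h_j$. Thus $\tau_j\asymp h_j^{2/l-1}$. Together with (4.2), this yields
$$F(t)\asymp r(t)^l\asymp t^{-l/(l-2)}.\tag{4.5}$$

*Step 4: the constant.* Put $s_k=k^A$ and $\Delta_k=s_{k+1}-s_k$. By (4.5), we can choose $A$ so large that $\varphi(s_k)/F(s_k)$, $F(s_k)^\delta$ and $1/\Delta_k$ are all $O(k^{-2})$. Write
$$F_k=F(s_k),\quad\bar r_k=r(s_k),\quad d_k=\frac{E(s_k,s_{k+1})}{F_k},\quad x_k=\log\frac{\bar r_k}{\bar r_{k+1}},\quad\lambda_k=\frac{\Delta_kF_k}{\bar r_k^2}\asymp\frac1k.$$
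We have
$$0\le d_k\le\log(F_k/F_{k+1})+O(k^{-2}).$$
The sums of $d_k$ over dyadic blocks of indices are therefore bounded. In particular, $\sum d_kk^{-1/2}<\infty$.

Let $\varepsilon_k^2=(d_k+k^{-2})/k$. On $[s_k,s_{k+1}]$, (E1) gives $F\ge(1-d_k)F_k$ and $|y-y(s_k)|\lesssim\varepsilon_k\bar r_k$. By (4.5) and Lemma 4.5(ii), we can apply (E2) with
$$h^2\ge F_k^2\big(1-O(d_k+k^{-2})\big),\qquad R=\frac{\bar r_k}l\big(1+O(\varepsilon_k)\big).$$
Moreover, $x_k^2\le|y(s_{k+1})-y(s_k)|^2/\bar r_k^2+O(\varepsilon_k^3)$. Dividing (E2) by $F_k$, we obtain
$$\frac{x_k^2}{2\lambda_k}+\frac{l^2\lambda_k}2\le\log\frac{F_k}{F_{k+1}}+O(d_kk^{-1/2}+k^{-2}).$$
With $Q_k=\log(F_k/\bar r_k^l)$, this reads
$$\frac{(x_k-l\lambda_k)^2}{2\lambda_k}\le Q_k-Q_{k+1}+\text{a summable term}.\tag{4.6}$$
The sequence $Q_k$ is bounded. Hence it converges to some $\log a$, and the left side $w_k$ of (4.6) is summable.

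Since $\bar r_k^{2-l}\asymp s_k$,
$$\bar r_{k+1}^{2-l}-\bar r_k^{2-l}=\bar r_k^{2-l}\big(e^{(l-2)x_k}-1\big)=l(l-2)(a+o(1))\Delta_k+O\big(s_k\sqrt{w_k/k}+s_k\varepsilon_k^2\big).$$
By the Cauchy–Schwarz inequality and Kronecker's lemma, the error terms up to index $k$ sum to $o(s_k)$. Therefore $\bar r_k^{2-l}\sim l(l-2)as_k$ and $F_k\sim a\bar r_k^l$. By (E1), these asymptotics extend to all times.

Finally, suppose that $a\notin\mathcal A$. The last part of Lemma 4.5(ii) then adds $c\lambda_k$ to the left side of (4.6) for large $k$. This contradicts $\sum\lambda_k=\infty$. ∎

We now verify dissipativity, first for arbitrary martingale noise. Fix $q>1$ and put
$$v_n=n^{1-2\gamma+2\sigma}(\log n)^q.$$

**Lemma 4.8.** Let Assumptions 1 and 2 hold. Almost surely on $\mathcal B$ there is a dissipative path $y$, with floor satisfying $\varphi(t_n)\asymp v_n$, such that
$$|X_n-y(t_n)|^2\lesssim v_n,\qquad|\nabla f(y(t))|^2\lesssim|F(t)|+\varphi(t).$$
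Moreover,
$$\sum_{k>n}\gamma_k|\nabla f(X_{k-1})|^2\lesssim t_n^{-1}+v_n.\tag{4.7}$$

**Proof.** Define $e_0=0$ and $e_n=(1-\gamma_n)e_{n-1}+\gamma_nD_n$. Since $v_{n-1}/v_n=1+o(\gamma_n)$, for large $n$ we have
$$\mathbb E\Big[\frac{|e_n|^2}{v_n}\,\Big|\,\mathcal F_{n-1}\Big]\le\Big(1-\frac{\gamma_n}2\Big)\frac{|e_{n-1}|^2}{v_{n-1}}+\frac C{n\log^qn}.$$
Lemma 4.1 gives, almost surely,
$$|e_n|^2+\sum_{k>n}\gamma_k|e_{k-1}|^2\lesssim v_n.$$

Let $y$ interpolate the values $y(t_n)=X_n-e_n$ linearly. On $(t_{n-1},t_n)$ we have $y'=e_{n-1}-\nabla f(X_{n-1})$. On $\mathcal B$ the gradient is Lipschitz on a ball containing both paths, so
$$|y'+\nabla f(y)|\lesssim|e_{n-1}|+\gamma_n|y'|.$$
Integrate the identity $2(f\circ y)'=|y'+\nabla f|^2-|y'|^2-|\nabla f|^2$ and use $\gamma_n^2\lesssim1/t_n$. This gives
$$\frac12\int_s^t\Big(\Big(1-\frac Cs\Big)|y'|^2+|\nabla f(y)|^2\Big)du\le f(y(s))-f(y(t))+C\varphi(s).\tag{4.8}$$
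Thus $f(y(t))$ converges. Conditions (E1) and (E2) follow from the Cauchy–Schwarz inequality and $|\nabla f|\ge f/|\xi|$.

The bound on $\nabla f(y(t))$ follows from (4.8) on $[t,t+1]$ and Lipschitz continuity. Lemma 4.7 gives $|F|\lesssim1/t+\varphi$. Letting $t\to\infty$ in (4.8) now proves (4.7). ∎

For the next two lemmas let Assumptions 1 and 3 hold. Fix a radius $\varrho$, and modify $f$ outside $\{|x|\le\varrho+2\}$ so that it is smooth with compact support. Put
$$T(t)=\tfrac12\gamma_n\sigma_n^2\quad(t_{n-1}\le t<t_n),\qquad\rho=\frac{\gamma-2\sigma}{1-\gamma}>1,\qquad\varphi(t)=t^{-\rho}\log t.$$
The function $T$ is nonincreasing and $T(t)\sim ct^{-\rho}$. For $s\le t\le2s$ we have $T(s)/T(t)\le1+C(t-s+1)/s$. Consider the diffusion
$$dY_t=-\nabla f(Y_t)\,dt+\sqrt{2T(t)}\,dW_t.\tag{4.9}$$

Let $p_t$ be its density. By the Fokker–Planck equation and Nash's inequality [24],
$$\frac d{dt}\|p_t\|_2^2=-2T\|\nabla p_t\|_2^2+\int p_t^2\,\Delta f\le-cT\|p_t\|_2^{2+4/d}+C\|p_t\|_2^2.$$
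Hence $\|p_t\|_2\lesssim T(t)^{-d/4}$ from one unit of time after any start. During that first unit, the norm grows by at most a constant factor.

For a bounded open set $\Sigma$, define
$$\mu(\Sigma,u)=\inf\Big\{\int T(u)\Big|\nabla g+\frac{g\nabla f}{2T(u)}\Big|^2dx:\ g\in C_c^\infty(\Sigma),\ \|g\|_2=1\Big\}.$$
This is the bottom of the Dirichlet spectrum of the Witten Laplacian $-T\Delta+V$, where $V=|\nabla f|^2/(4T)-\Delta f/2$.

**Lemma 4.9.** Fix $\nu>0$. Let $S$ be large, and suppose that $\|p_t\|_2\le t^\nu$ for $t\ge S$. With probability at least $1-S^{-2}$,
$$\frac{|Y_t-Y_s|^2}{2(t-s+1)}+2(t-s-1)_+\min_{s\le u\le t}T(u)\mu(\Sigma,u)\le\frac{T(s)}{T(t)}\big(f(Y_s)-f(Y_t)+C\varphi(s)\big).\tag{4.10}$$
This holds simultaneously for all $s\in[S,S+1]$, all $t\in[s,2s]$, and all shells $\Sigma$ with $|z|\le\varrho$ and $r_2\le\varrho+1$ that contain $Y([s,t])$ with margin $T(s)$. The constant $C$ and the threshold for $S$ depend on the initial law only through $\nu$.

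Consequently, almost every path which eventually stays in $\{|x|\le\varrho\}$, and along which $f$ converges, is dissipative with floor $\varphi$.

**Proof.** Put $J(s,t)=-\int_s^tT(u)^{-1}\,df(Y_u)$. By the Girsanov and Itô formulas, the density of (4.9) on $[s,t]$ with respect to the process without drift is
$$\exp\Big(\tfrac12J(s,t)-\int_s^tV(Y_u)\,du\Big).$$
For $b\in\mathbb R^d$ and $g\in H_0^1(\Sigma)$,
$$\int\Big(T\nabla(e^{b\cdot x}g)\cdot\nabla(e^{-b\cdot x}g)+Vg^2\Big)dx\ge(\mu-T|b|^2)\|g\|_2^2.$$
On an interval of length $\tau$ where $T$ is constant, the Dirichlet semigroup conjugated by $e^{b\cdot x}$ therefore has $L^2$ norm at most $e^{-\tau(\mu-T|b|^2)}$. Composing these operators and using the Feynman–Kac formula gives
$$\mathbb E\Big[\exp\Big(-\tfrac12J(s,t)+b\cdot(Y_t-Y_s)+\int_s^t(\mu-T|b|^2)\,du\Big);\ Y([s,t])\subset\Sigma\Big]\le\|p_s\|_2|\Sigma|^{1/2}.$$

Fix a large $K$. Restrict the times in $[S,4S]$, the vectors $|b|\le S^K$ and the parameters of the shell to grids of mesh $S^{-K}$. The shell parameters may be taken in a bounded set, so the number of choices is polynomial in $S$. By Markov's inequality, outside an event of probability $\frac12S^{-2}$, all these choices satisfy
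$$b\cdot(Y_t-Y_s)+\int_s^t(\mu-T|b|^2)\,du\le\tfrac12J(s,t)+C\log S\tag{4.11}$$
whenever $Y([s,t])\subset\Sigma$. Outside another such event, the path oscillates by at most $S^{-K/3}$ on each grid interval.

Taking $b=0$ shows that $J(s,u)\ge-C\log S$ for grid points $u\in[s,t]$. For $K$ large, the oscillation bound and the monotonicity of $T$ extend this to all $u\in[s,t]$. Integration by parts gives
$$f(Y_s)-f(Y_t)=T(t)J(s,t)+\int_{(s,t]}J(s,u)\,(-dT(u))\ge T(t)J(s,t)-C\varphi(s).$$
Now choose $b$ in (4.11) as the grid point nearest to $(Y_t-Y_s)/(2T(s)(t-s+1))$. This proves (4.10) on the grid, with $t-s$ in place of $(t-s-1)_+$.

In general, round $s$ and $t$ inward. The margin allows us to choose a grid shell inside $\Sigma$ that contains the path, and shrinking $\Sigma$ increases $\mu$. The rounding errors are $O(\varphi(s))$. Intervals containing no grid point are covered by the oscillation bound. This proves (4.10).

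By the Borel–Cantelli lemma, (4.10) holds almost surely for all large $s$. Taking $\Sigma=\{|x|<\varrho+1\}$ gives (E1) for $t\le2s$.

For (E2), let $w$ be a smooth vector field on $\Sigma$. Completing the square and integrating by parts gives
$$\int T\Big|\nabla g+\frac{g\nabla f}{2T}\Big|^2dx\ge\int\Big(\frac{w\cdot\nabla f-|w|^2}T-\operatorname{div}w\Big)g^2\,dx.$$
Suppose that $f>h\ge\varphi(s)$, $|\xi|\le R$ and $|\operatorname{div}\xi|\le C_0$ on $\Sigma$. For large $s$ we have $C_0T\le h/2$. The choice $w=(h-C_0T)\xi/(2R^2)$ yields
$$T\mu\ge\frac{(h-C_0T)^2}{4R^2}.$$
Thus (4.10) implies (E2) for $t\le2s$.

For $t>2s$, both conditions allow a constant factor. They follow by splitting $[s,t]$ at the times $2^ks$, using the Cauchy–Schwarz inequality and $\sum_k\varphi(2^ks)\lesssim\varphi(s)$. ∎

Let $\mathbf Q$ be the law of (4.9). Let $\mathbf P$ be the law obtained by replacing its drift on $[t_{n-1},t_n)$ with $-\nabla f(Y_{t_{n-1}})$, with the same initial law. Under $\mathbf P$, the sequence $(Y_{t_n})$ is SGD for the modified function. Put
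$$A_\infty=\sum_n\int_{t_{n-1}}^{t_n}\frac{|\nabla f(Y_u)-\nabla f(Y_{t_{n-1}})|^2}{2T(u)}\,du.$$

**Lemma 4.10.** The laws $\mathbf P$ and $\mathbf Q$ have the same null subsets of $\{A_\infty<\infty\}$. We have $A_\infty<\infty$ $\mathbf P$-almost surely on $\{\sup_n|Y_{t_n}|\le\varrho\}$. The same holds $\mathbf Q$-almost surely on the event that $f(Y_t)$ converges at rate $O(1/t)$.

**Proof.** The first claim is Girsanov's theorem, stopped when the integral defining $A_\infty$ reaches an integer.

Under either law, the noise accumulated within step $n$ is almost surely $O(\gamma_n\sigma_n\sqrt{\log n})$. Let $I_n$ be the integral of the squared drift over this step. Since the gradient is Lipschitz, it suffices to show that
$$\sum_n\gamma_n^2\log n+\sum_n\frac{\gamma_n}{\sigma_n^2}I_n<\infty.$$

On the stated events we have $\sum_{N<n\le2N}I_n\lesssim N^{\gamma-1}+v_N$. Under $\mathbf P$ this is (4.7). Under $\mathbf Q$, apply Itô's formula to $f(Y)$ on $[s,2s]$. For all large dyadic $s$, the exponential martingale inequality bounds the stochastic integral by $\frac12\int_s^{2s}|\nabla f(Y_u)|^2du+4T(s)\log s$. Hence
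$$\int_s^{2s}|\nabla f(Y_u)|^2du\lesssim s^{-1}+sT(s),$$
which gives the same bound.

A dyadic block of the second series is therefore $O(N^{-1-2\sigma}+N^{1-3\gamma}\log^qN)$. Both series converge because $\sigma>-\frac12$ and $\gamma>\frac12$. ∎

### 4.3 Convergence rate theorems

**Theorem 4.11.** Let Assumptions 1 and 2 hold, and let $q>1$. Almost surely on $\mathcal B$, the values $f(X_n)$ converge to a limit $f_\infty$, and exactly one of the following holds.

**(i)** The iterates converge to a critical point $z$ and are of type $(l,a)\in\mathcal S(z)$, where $(1-\gamma)\frac l{l-2}<2\gamma-1-2\sigma$.

**(ii)** $f(X_n)-f_\infty=O\big(n^{1-2\gamma+2\sigma}\log^qn\big)$.

**Proof.** Apply Lemma 4.7 to the path from Lemma 4.8, whose floor has exponent $(2\gamma-1-2\sigma)/(1-\gamma)$. Lemma 4.8 also gives $\nabla f(X_n)\to0$ and
$$|X_n-y(t_n)|\lesssim\sqrt{v_n},\qquad|f(X_n)-f(y(t_n))|\lesssim\sqrt{|F(t_n)|v_n}+v_n.$$
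These errors preserve both alternatives. ∎

**Remark.** The power of $n$ in (ii) cannot be improved under Assumption 2. Take $f(x)=x^2/2$ and independent $D_n$. For large $n$, let $D_n=\pm\sigma_n\sqrt{n\log n}$ with probability $1/(2n\log n)$ each, and $D_n=0$ otherwise. Infinitely many jumps occur, so $\limsup f(X_n)/(n^{1-2\gamma+2\sigma}\log n)>0$ almost surely.

**Theorem 4.12.** Let Assumptions 1 and 3 hold. Almost surely on $\mathcal B$, the iterates converge to a critical point $z$. Put $m=m(z)$ and
$$\kappa=1-\gamma-(\gamma-2\sigma)\Big(1-\frac2m\Big),\qquad L=\limsup_{n\to\infty}\frac{|f(X_n)-f(z)|}{\gamma_n\sigma_n^2\log n}.$$
Exactly one of the following holds.

**(i)** The trajectory is of type $(l,a)\in\mathcal S(z)$, where $(1-\gamma)\frac l{l-2}<\gamma-2\sigma$.

**(ii)** We have $\kappa\ge0$ and $\kappa/4\le L<\infty$.

In case (ii), if $z$ is a local minimum, then $L\ge\kappa/2$. If moreover $\kappa>0$ and, near $z$,
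$$|\nabla f|^2\ge c(f-f(z))^{2-2/m},\qquad\Delta f\le C(f-f(z))^{1-2/m},\tag{4.12}$$
then $L=\kappa/2$.

Condition (4.12) holds at minima with Łojasiewicz exponent $\frac12$, and at minima whose leading Taylor term is positive definite. Note also that $\kappa=1-\gamma>0$ whenever the Hessian at $z$ is not zero, whatever its rank.

**Proof.** Let $\varrho$ run through the integers, and work on $\{\sup_n|X_n|\le\varrho-1\}$. By Lemma 4.8, $f(X_n)$ converges and $\nabla f(X_n)\to0$. The oscillation of the interpolated path within a step tends to zero. By Lemma 4.10, it therefore suffices to consider $\mathbf Q$-almost every path that eventually stays in $\{|x|\le\varrho\}$ and along which $f$ converges.

By Lemmas 4.9 and 4.7, such a path converges to a point $z$. Either (i) holds, or $F(t)=f(Y_t)-f(z)=O(\varphi(t))$. Assume the latter, so that $L<\infty$, and normalize $f(z)=0$. Put
$$\bar\kappa=1-\rho(1-2/m)=\kappa/(1-\gamma).$$

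*Continuous and discrete times.* By (E1), the path moves by $O(\sqrt\varphi)$ in unit time. Almost surely, so does the noise. Equation (4.9) and Lipschitz continuity then give $|\nabla f(Y_t)|\lesssim\sqrt{\varphi(t)}$. Within a single step, the path thus moves by $o(\sqrt\varphi)$ and $F$ changes by $o(\varphi)$. Hence
$$L=\frac{1-\gamma}2\limsup_{t\to\infty}\frac{|F(t)|}{T(t)\log t}.\tag{4.13}$$

*The case $\kappa<0$ does not occur.* Summing (E1) over dyadic intervals gives $|Y_t-z|^2\lesssim t\varphi(t)$. Since $|\nabla f(x)|\lesssim|x-z|^{m-1}$, the inequality $\kappa<0$ implies
$$\int^\infty\frac{|\nabla f(Y_t)|^2}{T(t)}\,dt\lesssim\int^\infty t^{m-1-\rho(m-2)}\log^{m-1}t\,dt<\infty.$$
On the event that the left side is finite, $\mathbf Q$ is absolutely continuous with respect to the law without drift, by the stopped Girsanov theorem. Since $\int^\infty T<\infty$, the process without drift has a limit with a density. The critical points of a nonconstant analytic function form a Lebesgue null set. This case therefore has probability zero.

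*Lower bounds.* Choose positive numbers $a_\pm>\limsup(\pm F(t))/(T(t)\log t)$, and fix $\varepsilon\in(0,1)$. On a small ball $B$ around $z$, the $m$-th derivative of $f$ in some fixed direction is bounded away from zero. For large $s$, the path on $[s,(1+\varepsilon)s]$ lies with margin $T(s)$ in
$$\Sigma=B\cap\{-a_-T(s)\log s<f<a_+T(s)\log s\}.$$

An $m$-th finite difference shows that every segment in $\Sigma$ in that direction has length $O(\varphi(s)^{1/m})$. Write $g=\tilde ge^{-f/(2T)}$ in the definition of $\mu$. Apply the one-dimensional Poincaré inequality to $\tilde g$ along these segments, and bound the weight $e^{-f/T}$ by its extreme values. We get
$$\mu(\Sigma,u)\gtrsim T(u)\,\varphi(s)^{-2/m}\,s^{-(a_++a_-)T(s)/T(u)}.$$
On the other hand, (4.10) gives $\varepsilon s\min_u\mu(\Sigma,u)\lesssim\log s$. Letting $s\to\infty$ and then $\varepsilon\to0$ yields $a_++a_-\ge\bar\kappa$.

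By (4.13), $L\ge\kappa/4$. At a local minimum $a_-$ may be arbitrarily small, so $L\ge\kappa/2$.

*Upper bound under (4.12).* Countably many balls on which (4.12) holds cover all the minima in question. Fix one of them, and kill the process when it leaves this ball.

Let $S_k=(1+\varepsilon)^k$, $\bar T=T(S_k)$ and $\lambda=\bar T^{1-2/m}$, so that $\lambda S_k\asymp S_k^{\bar\kappa}$. For $\Psi=\exp((1-\varepsilon)f/\bar T)$ and $u\ge S_k$,
$$T(u)\Delta\Psi-\nabla f\cdot\nabla\Psi\le\frac{(1-\varepsilon)\Psi}{\bar T}f^{1-2/m}(C\bar T-\varepsilon cf)\le\lambda(C_\varepsilon-\Psi).$$
Start at time $S_k$ in the ball with $f\le\bar T\log^2S_k$, as our paths do for large $k$. Since $\bar\kappa>0$, the expectation of $\Psi$ at time $S_{k+1}$ for the killed process is $O(1)$.

The supermartingale maximal inequality now shows that $\Psi$ exceeds $\lambda S_k^{1+\varepsilon}$ on $[S_{k+1},S_{k+2}]$ with probability $O(S_k^{-\varepsilon})$. Apply the Borel–Cantelli lemma and let $\varepsilon\to0$. We obtain $\limsup F/(T\log t)\le\bar\kappa$, and (4.13) gives $L\le\kappa/2$. ∎

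The next theorem shows that the slowest rate allowed by the Łojasiewicz exponent does occur.

**Theorem 4.13.** Let Assumptions 1 and 3 hold, and let $z$ be a strict local minimum with Łojasiewicz exponent $\beta$. For every initial condition, $X_n\to z$ with positive probability. If
$$(2\beta-1)(\gamma-2\sigma)>1-\gamma,\tag{4.14}$$
then with positive probability $X_n\to z$ and the trajectory is of type $(l,a)$ with $l=1/(1-\beta)$.

**Proof.** Normalize $f(z)=0$, take $\varrho>|z|+1$, and put $p=1/(1-\beta)$. Let $S=t_{n_0}$ be large. By Lemma 4.4 there is a point $x_S$ with
$$f(x_S)\asymp|x_S-z|^p\asymp\varphi(S).$$
Start (4.9) at time $S$ from the uniform law on the ball of radius $\varphi(S)$ around $x_S$. On this ball $f\lesssim\varphi(S)$ and $|x-z|^p\asymp\varphi(S)$.

The density condition of Lemma 4.9 holds with $\nu$ independent of $S$. With probability at least $\frac12$, inequality (4.10) therefore holds for all $s\ge S$, with constants independent of $S$. We work on this event.

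By (E1), $f(Y_t)\lesssim\varphi(S)$ until the path leaves a small fixed ball around $z$. Since $f\gtrsim|x-z|^p$ on that ball, it never leaves. The values $f(Y_t)$ converge by (E1), and (E2) on long intervals excludes a positive limit. Thus $Y_t\to z$, and Lemma 4.7 gives $f(Y_t)=O(1/t)$.

Now assume (4.14), which is equivalent to $1/p<\theta_*$. In the proof of Lemma 4.7, begin with the index $j$ such that $h_{j+1}<H(S)\le h_j$, and put $\tau_j=S$. Then $r_j\asymp h_j^{1/p}$, uniformly in $S$. Estimates (4.2)–(4.4) hold from this index on, with uniform constants.

We may add $p$ to $\Lambda$ in the definition of $\omega$, since this only weakens (4.4). Because $b_j/h_j^{1/p}\to0$, the barrier argument of Step 3 applies to $P_j^p$ at a sufficiently negative fixed level. For $S$ large, it shows that $r_j\gtrsim h_j^{1/p}$ at all later indices. The reverse bound follows from $f\gtrsim r^p$. Hence (4.5) holds with $l=p$.

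By Lemma 4.10, these events also have positive $\mathbf P$-probability. The original iterate $X_{n_0}$ has a strictly positive density. The Markov property and Theorem 4.12 complete the proof. ∎

We can now answer the sharpness question of [1] for individual analytic functions under Gaussian noise.

**Corollary 4.14.** Let Assumptions 1 and 3 hold. Suppose that $f$ is gradient dominated and has a unique minimizer, with Łojasiewicz exponent $\beta$. Then $\mathbb P(\mathcal B)>0$, and the following hold.

**(i)** If $(2\beta-1)(\gamma-2\sigma)<1-\gamma$, then almost surely on $\mathcal B$,
$$0<\limsup_{n\to\infty}\frac{f(X_n)-f^*}{n^{2\sigma-\gamma}\log n}<\infty.$$

**(ii)** If $(2\beta-1)(\gamma-2\sigma)>1-\gamma$, then
$$\lim_{n\to\infty}n^{\frac{1-\gamma}{2\beta-1}}\big(f(X_n)-f^*\big)$$
exists almost surely on $\mathcal B$. It takes values in a deterministic finite subset of $[0,\infty)$, and it is positive with positive probability.

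**Proof.** The minimizer is the only critical point. With $p=1/(1-\beta)$, Lemma 4.4 gives $m\le p$, and $l\le p$ for every type that occurs.

Under the hypothesis of (i), the first alternative of Theorem 4.12 is therefore impossible and $\kappa>0$. Under the hypothesis of (ii), the limit is zero unless the type is $(p,a)$ with $a\in\mathcal A$, in which case it is a positive number determined by $a$. Theorem 4.13 gives the statements about positive probability. ∎

## 5 Examples

**A quartic.** Let $f(x)=x^4$ under Assumption 3, so that $\kappa=1+\sigma-\frac32\gamma$. If $\kappa>0$, then almost surely on $\mathcal B$,
$$\limsup_{n\to\infty}\frac{f(X_n)}{\gamma_n\sigma_n^2\log n}=\frac\kappa2.$$
If $\kappa<0$, then $f(X_n)\sim(8t_n)^{-2}$ almost surely on $\mathcal B$. In this case the noise does not affect even the leading constant.

**Two valleys.** Let $f(x,y)=x^2y^2+x^6+x^8+y^8$. We have $xf_x+yf_y\ge4f$ and $|(x,y)|\lesssim f^{1/8}$, so $f$ is gradient dominated. Here $m=4$, $p=8$ and $\beta=\frac78$. Take Assumption 3 with $\sigma=0$.

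For $\gamma<\frac47$, almost every bounded trajectory has limsup order $n^{-\gamma}\log n$. For $\gamma>\frac47$, the slowest order is $n^{-4(1-\gamma)/3}$, and it occurs with positive probability. For $\gamma>\frac23$ we have $\kappa<0$, so almost every bounded trajectory follows a monomial law. At $\gamma=\frac35$ the exact exponent is $\frac8{15}$, whereas (1.1) gives $\frac15$.

## 6 Conclusions and future research

For analytic objectives and the schedules considered here, almost every bounded SGD trajectory either is bounded by a noise floor or follows one of finitely many monomial laws attached to its limit. For isotropic Gaussian noise the floor is $\gamma_n\sigma_n^2\log n$, and trajectories on it attain this order whenever $\kappa\ne0$.

Three questions remain open here. When $\kappa=0$ we prove only the upper bound for trajectories on the floor, and we expect an iterated logarithm. The constant $L$ is identified only under (4.12). Finally, Lemma 4.9 uses isotropy, so for general noise covariances we obtain only the higher floor of Theorem 4.11.

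## References

[1] P. Węgrzyn. Convergence rate of stochastic gradient descent under Łojasiewicz conditions and polynomially controlled noise. arXiv:2610.23386, 2026.

[2] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[3] J. Liu, Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

[4] S. Weissmann, S. Klein, W. Azizian, L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592.

[5] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. arXiv:2210.01748.

[6] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.

[7] S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

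[8] J. Qiu, B. Ma, A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.

[9] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[10] W. Ou, A. Paudice, X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

[11] M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.* 78, 1998.

[12] S. Kassing, T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663.

[13] K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.

[14] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

[15] B. Choi, P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. Preprint, 2024.

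[16] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[17] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[18] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78, 1997.

[19] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

[20] S. Łojasiewicz. *Ensembles semi-analytiques.* IHES, 1965.

[21] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

[22] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[23] J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.* 74, 1999.

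[24] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.
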